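# Proximal Shamanskii–BFGS Methods: Skipping Updates Gives Doubly Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Shamanskii method of Adler, Hu and Lin keeps one matrix for $n$ steps. We ask what happens when this matrix is refreshed by a single BFGS update, so that $n-1$ of every $n$ secant pairs are discarded. For $n=1$ this is classical BFGS, whose order of convergence can equal one. We prove that for every $n\ge2$ the convergence is doubly exponential. This holds for strongly convex problems with a polyhedral regularizer and a nondegenerate solution, from any starting point and any positive definite matrix. It needs no Hessians, exact line searches or linear independence of the steps. For unconstrained problems in dimension $d$, the logarithm of the worst-case order per gradient is asymptotic to $\log(nd)/(nd)$, as for Shamanskii's method with an exact Hessian every $nd$ steps. A variant converges doubly exponentially for every closed convex regularizer.

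## I. Introduction

This paper concerns the composite problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+r(x),\tag{1}$$
where $f$ is smooth and strongly convex and $r$ is proper, closed and convex. In model predictive control $r$ is typically the indicator of a polyhedron, and in sparse regression it is a multiple of the $\ell_1$-norm.

Adler, Hu and Lin [1] extended Shamanskii's method [2] to (1). They take $n$ proximal Newton steps [3] with one matrix, and they prove order $\sqrt[n]{n+1}$ when that matrix is refreshed with the exact Hessian. For approximate matrices they prove superlinear convergence if the approximation error tends to zero. BFGS matrices need not have this property, yet their logistic regression experiment uses a limited-memory BFGS matrix with $n=3$. The cheapest way to combine the two ideas is to make one BFGS update per cycle and ignore the other secant pairs. This suggests a question:

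> *What does Shamanskii's schedule do to the order of convergence of BFGS?*

We show that it raises the worst-case order. Classical BFGS has order one on a two-dimensional quadratic. For every $n\ge2$, the order per cycle is at least the root $\tau>1$ of
$$\tau^{p}-\tau^{p-1}=n-1,\tag{2}$$
where $p\le d$ is the dimension of the active face. An example shows that the logarithm of this bound is asymptotically sharp. The proof tracks products of singular values of the matrix error and does not require that error to tend to zero.

**Related works:** Powell [4] showed that a Broyden-class method with unit steps, skipping every other update, minimizes a strictly convex quadratic in at most $2d+1$ steps. See also Kolda, O'Leary and Nazareth [5]. Powell's mechanism is our starting point. We know of no earlier order estimate for it beyond quadratics. Block BFGS [6] also freezes its matrix for several steps, but updates it with Hessian–vector products.

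With exact or asymptotically exact line searches, classical variable metric methods have order at least $2^{1/d}$ per update [7, 8]. Their Q-order can nevertheless be one [9]. Orders of the type (2) were obtained by Schuller [10] under uniform linear independence of the steps. Broyden's method has order at least $2^{1/(2d)}$ per evaluation [11]. For $n=2$, the logarithm of our order exceeds those in [7, 8, 11] by a factor asymptotic to $\log_2d$.

For BFGS with unit steps or practical line searches, the explicit bounds of [12, 13] have the form $\exp(-ct\log t)$. Greedy updates, which use Hessian information, give $\exp(-ct^2)$ [14]. The recent preprint [15] obtains doubly exponential convergence by optimizing the curvature pair. Our main algorithm uses only pairs produced by its own steps. Our global analysis follows Byrd and Nocedal [16] and Dennis and Moré [17].

**Organization:** Section II gives the assumptions and Section III the algorithms. Section IV states the convergence results, and Section V gives two examples that limit the order. Section VI concludes. The proofs are in the appendix.

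## II. Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_H^2=v^\top Hv$, and $\mathbb B_\delta(z)$ for a closed ball. The minimizer of (1) is $x^*$, and
$$A=\nabla^2f(x^*),\qquad \xi^*=-\nabla f(x^*),\qquad e_t=x_t-x^*.$$
The secant pair of step $t$ is $s_t=x_{t+1}-x_t$, $y_t=\nabla f(x_{t+1})-\nabla f(x_t)$. The BFGS update is
$$\mathrm{BFGS}(H,s,y)=H-\frac{Hss^\top H}{s^\top Hs}+\frac{yy^\top}{y^\top s},$$
and its inverse is
$$\Big(I-\frac{sy^\top}{y^\top s}\Big)H^{-1}\Big(I-\frac{ys^\top}{y^\top s}\Big)+\frac{ss^\top}{y^\top s}.\tag{3}$$

**Objectives:** Our first assumption is the usual one for BFGS. Its strong convexity requirement is stronger than the local condition used in [1].

**Assumption 1.** The function $r$ is proper, closed and convex. The Hessian of $f$ is $\rho$-Lipschitz and satisfies $mI\preceq\nabla^2f\preceq\ell I$ with $m>0$.

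The second assumption is needed only for the order of Algorithm 1.

**Assumption 2.** The function $r$ is polyhedral, and $\xi^*$ lies in the relative interior of $\partial r(x^*)$.

In this case we put $V=(\partial r(x^*)-\xi^*)^\perp$ and $p=\dim V$. For $r=0$ the assumption holds and $p=d$. For the $\ell_1$-norm it is strict complementarity, and $p$ is the number of nonzero entries of $x^*$.

**Definition 1.** The *order* (R-order) of a sequence $x_t\to x^*$ is $\liminf_{t\to\infty}(\log(1/\|e_t\|))^{1/t}$. A run that stops at $x^*$ has infinite order.

For $n\ge2$ and $p\ge1$, let $\tau_{n,p}$ be the unique root of (2) in $(1,\infty)$.

## III. Algorithm

Both methods use the step and the line search of [1]. Given $x_t$ and $H_t\succ0$, compute
$$x_t'=\arg\min_z\Big\{r(z)+\nabla f(x_t)^\top(z-x_t)+\tfrac12\|z-x_t\|_{H_t}^2\Big\}.$$
Put $\Delta_t=x_t'-x_t$ and $\lambda_t=\nabla f(x_t)^\top\Delta_t+r(x_t')-r(x_t)$. If $\Delta_t=0$, then $x_t=x^*$ and we stop. Otherwise $x_{t+1}=x_t+\alpha_t\Delta_t$, where $\alpha_t$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
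$$F(x_t+\alpha\Delta_t)-F(x_t)\le\alpha\lambda_t/4.$$

### A. Proximal Shamanskii–BFGS method

> **Algorithm 1.** Input: $n\ge1$, $x_0\in\operatorname{dom}r$, $H_0\succ0$. Set $j=0$. For $t=0,1,\dots$:
>
> 1. Compute $\alpha_t$ and $x_{t+1}$, and increase $j$ by one.
> 2. If $j=n$ or $\alpha_t<1$, set $H_{t+1}=\mathrm{BFGS}(H_t,s_t,y_t)$ and $j=0$.
> 3. Otherwise set $H_{t+1}=H_t$.

Each step costs one gradient. The extra refresh after a shortened step occurs only finitely often, and afterwards the schedule is that of [1].

To see why skipping helps, take $r=0$, $f(x)=\frac12\|x\|^2$ and unit steps. Put $M=I-H^{-1}$, and let $P$ be the orthogonal projector onto $s_t^\perp$. By (3), a step and an update read
$$e_{t+1}=Me_t,\qquad s_t=-(I-M)e_t,\qquad M_+=PMP.\tag{4}$$
If the previous step used the same matrix, then $e_t$ and $s_t$ lie in the range of $M$, which is $(\ker M)^\perp$. Hence
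$$\ker M_+\supseteq\ker M\oplus\mathbb Rs_t.\tag{5}$$
Each such update lowers the rank of $M$, which gives Powell's termination theorem. For $n=1$, an update can undo the previous one.

### B. A variant for general regularizers

For general $r$, a proximal step need not lie near the range of the matrix error. However, after a unit step the vector $g_t=y_t-H_ts_t$ belongs to $\partial F(x_{t+1})$. Thus $-H_t^{-1}g_t$ is the next Shamanskii step for the problem with $r$ linearized. We use this step only to measure curvature.

> **Algorithm 2.** Input: $x_0\in\operatorname{dom}r$, $H_0\succ0$. For $t=0,1,\dots$:
>
> 1. Compute $\alpha_t$ and $x_{t+1}$.
> 2. If $\alpha_t<1$, set $H_{t+1}=\mathrm{BFGS}(H_t,s_t,y_t)$.
> 3. Otherwise put $h_t=-H_t^{-1}g_t$. If $h_t=0$, stop at $x_{t+1}=x^*$. If not, set $H_{t+1}=\mathrm{BFGS}(H_t,\tilde s_t,\tilde y_t)$, where
> $$\tilde s_t=\min\{1,\|s_t\|/\|h_t\|\}\,h_t,\qquad \tilde y_t=\nabla f(x_{t+1}+\tilde s_t)-\nabla f(x_{t+1}).$$

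An iteration costs at most two gradients and one update, like a cycle of Algorithm 1 with $n=2$.

## IV. Convergence results

The asymptotic statements below concern runs that do not stop. We begin with global convergence.

**Theorem 1.** *Under Assumption 1, both algorithms satisfy $x_t\to x^*$. The matrices $H_t$ and $H_t^{-1}$ are bounded, and $\alpha_t=1$ for all large $t$. Algorithm 1 satisfies $\|e_{t+n}\|=o(\|e_t\|)$. Moreover, $\|e_{t+1}\|=o(\|e_t\|)$ holds for Algorithm 2, and for Algorithm 1 if $n\le2$ or $r$ is polyhedral.*

For polyhedral $r$, even the steps whose pairs are discarded are therefore superlinear, with or without strict complementarity. The next theorem is our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $n\ge2$. If $p=0$, Algorithm 1 stops. If $p\ge1$, then for every $x_0$ and $H_0$ there is $c>0$ such that*
$$\|x_t-x^*\|\le\exp\big(-c\,\tau_{n,p}^{\,t/n}\big)\qquad\text{for all large }t.$$

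**Remark.** As $\varepsilon\to0$, accuracy $\varepsilon$ costs at most $(n/\log\tau_{n,p})\log\log(1/\varepsilon)+O(1)$ gradients. For $n=2$ and large $p$, the leading factor is asymptotic to $2p/\log p$. In sparse regression it depends on the support size rather than on $d$. We do not estimate $c$ or the time at which this regime begins.

Algorithm 2 needs no structure in $r$.

**Theorem 3.** *Under Assumption 1, for every $x_0$ and $H_0$ there is $c>0$ such that Algorithm 2 satisfies $\|x_t-x^*\|\le\exp(-c\,\tau_{2,d}^{\,t})$ for all large $t$.*

Finally, let $\omega(n,d)$ be the infimum of the order of Algorithm 1 over all $x_0$, all $H_0$ and all problems on $\mathbb R^d$ that satisfy Assumption 1 with $r=0$.

**Theorem 4.** *We have $\omega(1,d)=1$ for $d\ge2$. For $n\ge2$ and $d\ge1$,*
$$1<\sqrt[n]{\tau_{n,d}}\le\omega(n,d)\le\sqrt[nd]{nd+1},\qquad \omega(n,d)^{nd}\ge\frac{nd}{2\log(nd+1)}.$$
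*In particular, $\log\omega(n,d)\sim\log(nd)/(nd)$ as $nd\to\infty$ with $n\ge2$.*

**Remark.** The upper bound is the order proved in [1] for an exact Hessian every $nd$ steps. To leading order, $d$ BFGS updates spaced at least two steps apart are worth one exact Hessian.

## V. Examples

We give two exact examples in place of numerical experiments. In both, $r=0$ and every unit step is accepted.

### A. Updating at every step

The first example belongs to the two-dimensional family analyzed by Powell [18].

**Proposition 5.** *Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $x_0=(1,1)$ and $H_0=\operatorname{diag}(10/9,1)$. With $n=1$, Algorithm 1 satisfies $\|x_t\|\ge5^{-t(t+3)/2}$ for all $t$.*

With $n=2$, the same data give $x_1=(10^{-1},0)$, $x_2=(10^{-2},0)$, $H_2=I$ and $x_3=0$.

### B. Updating every $n$ steps

The second example presents a new quadratic each time the method has learned the previous one.

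**Proposition 6.** *For all $n\ge2$ and $d\ge1$ there are $x_0$, $H_0$ and a function $f$ satisfying Assumption 1 for which Algorithm 1 has order exactly $\sqrt[nd]{nd+1}$.*

## VI. Conclusions

Shamanskii's schedule trades order for cost in Newton's method. For BFGS it reduces the number of updates and also raises the worst-case order above one. Theorem 4 determines the logarithm of that order asymptotically, but not its exact value. We leave open whether Algorithm 1 itself has order above one for curved regularizers or degenerate solutions. Limited-memory updates are also not covered.

## Appendix

The letter $C$ denotes constants that may depend on the problem and the run, but not on the iteration index. We consider runs that do not stop, so $e_t\ne0$ for all $t$. A step is *recorded* if its own pair $(s_t,y_t)$ is used in an update.

Put $J_t=\int_0^1\nabla^2f(x^*+\theta e_t)\,d\theta$. Then $\nabla f(x_t)+\xi^*=J_te_t$ and $\|J_t-A\|\le\rho\|e_t\|$. Optimality of $x_t'$ says that
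$$\xi_t:=-\nabla f(x_t)-H_t\Delta_t\in\partial r(x_t').$$
This gives $\lambda_t\le-\|\Delta_t\|_{H_t}^2$ and
$$H_t(x_t'-x^*)+\xi_t-\xi^*=(H_t-J_t)e_t.\tag{6}$$
Since $\partial r$ is monotone, (6) implies
$$\|x_t'-x^*\|_{H_t}^2\le e_t^\top(H_t-J_t)(x_t'-x^*).\tag{7}$$
If $\alpha_t=1$, then $g_t=\nabla f(x_{t+1})+\xi_t\in\partial F(x_{t+1})$, and strong convexity gives
$$m\|e_{t+1}\|\le\|g_t\|,\qquad F(x_{t+1})-F(x^*)\le\|g_t\|^2/(2m).\tag{8}$$

### A. Proof of Theorem 1

We use two published facts that hold for arbitrary sequences of pairs.

**Lemma 7** (Byrd and Nocedal [16, Theorems 2.1 and 3.2]). *Let $B_0\succ0$ and $B_{k+1}=\mathrm{BFGS}(B_k,s_k,y_k)$, where $s_k\neq0$, $y_k^\top s_k\ge m\|s_k\|^2$ and $\|y_k\|^2\le\ell\,y_k^\top s_k$.*

*(a) There is $\beta\geq1$ such that, for every $K$, at least half of the indices $k<K$ satisfy $\|B_ks_k\|\le\beta\|s_k\|$ and $s_k^\top B_ks_k\ge\|s_k\|^2/\beta$.*

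*(b) If $\sum_k\|y_k-As_k\|/\|s_k\|<\infty$ with $A\succ0$, then $B_k$ and $B_k^{-1}$ are bounded and $\|(B_k-A)s_k\|=o(\|s_k\|)$.*

By Assumption 1, the lemma applies to the updates of either algorithm. Call an update *good* if it satisfies the inequalities in (a).

**Linear convergence.** Suppose that step $t$ is recorded and its update is good. Then $\|\Delta_t\|^2\le\beta|\lambda_t|$. For $\alpha\in(0,1]$,
$$F(x_t+\alpha\Delta_t)-F(x_t)\le\alpha\lambda_t+\tfrac{\ell}{2}\alpha^2\|\Delta_t\|^2\le\alpha\lambda_t(1-\ell\beta\alpha/2),$$
so $\alpha_t\ge\min\{1,3/(4\ell\beta)\}$. Strong convexity of $f$ and $\xi_t\in\partial r(x_t')$ give
$$F(x^*)\ge F(x_t)+\lambda_t+\|\Delta_t\|_{H_t}^2+e_t^\top H_t\Delta_t+\tfrac m2\|e_t\|^2\ge F(x_t)+\lambda_t-\frac{\|H_t\Delta_t\|^2}{2m}.$$
Thus $F(x_t)-F(x^*)\le(1+\beta^3/(2m))|\lambda_t|$, and the step reduces the objective gap by a fixed factor.

Suppose next that Algorithm 2 makes a good update along $h_t$. The unit step was accepted, so $0\ge F(x_{t+1})-F(x_t)\ge\lambda_t+\frac m2\|s_t\|^2$. From $H_th_t=H_ts_t-y_t$ and $\|h_t\|\le\sqrt\beta\|h_t\|_{H_t}$ we get
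$$\|h_t\|_{H_t}\le\|s_t\|_{H_t}+\ell\sqrt\beta\,\|s_t\|\le C|\lambda_t|^{1/2}.$$
Hence $\|g_t\|^2\le\beta^3\|h_t\|_{H_t}^2\le C(F(x_t)-F(x_{t+1}))$. By (8), this step also reduces the gap by a fixed factor.

The objective never increases, and a fixed positive fraction of all steps make good updates. Therefore $\sum_t\|e_t\|<\infty$.

**Unit steps.** Since $\|\tilde s_t\|\le\|s_t\|$ and $\nabla^2f$ is Lipschitz, Lemma 7(b) applies. So $H_t$ and $H_t^{-1}$ are bounded, and (7) gives $\|\Delta_t\|\le C\|e_t\|$. Along recorded steps, $(H_t-A)\Delta_t=o(\|\Delta_t\|)$. Hence, for late recorded steps,
$$F(x_t+\Delta_t)-F(x_t)=\lambda_t+(\tfrac12+o(1))\|\Delta_t\|_{H_t}^2\le\lambda_t/4.$$
Every shortened step is recorded, so $\alpha_t=1$ for all large $t$.

**Superlinear steps.** Along recorded steps $g_t=o(\|s_t\|)$, and (8) gives $\|e_{t+1}\|=o(\|e_t\|)$. Every step satisfies $\|e_{t+1}\|\le C\|e_t\|$. This proves the $n$-step assertion, and with it the case $n=1$.

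For $n=2$, let $t$ be a late unrecorded step. Step $t+1$ is recorded and uses the same matrix. Since $e_{t+1}=e_{t+2}-s_{t+1}$, we obtain $(H_t-J_t)e_{t+1}=o(\|e_{t+1}\|)$. Now (7) gives $\|e_{t+1}\|=o(\|e_t\|)$.

For Algorithm 2, Lemma 7(b) gives
$$\|h_t\|_{H_t}^2=s_t^\top(H_t-A)h_t+h_t^\top(As_t-y_t)=o(\|h_t\|\|s_t\|).$$
Thus $g_t=o(\|s_t\|)$, and (8) applies again.

The polyhedral case needs one more lemma. Put $q_t=\|e_{t+1}\|_{H_t}/\|e_t\|_{H_t}$. As in the symmetric power method, these ratios are almost nondecreasing within a cycle.

**Lemma 8.** *Let $r$ be polyhedral. For all large $t$ we have $\xi_t\in\partial r(x^*)$, and $(\xi-\xi^*)^\top e_t\le0$ for every $\xi\in\partial r(x^*)$. If also $H_{t+1}=H_t$, then $q_t\le q_{t+1}+C\|e_t\|$.*

*Proof.* If $\varphi$ is polyhedral and convex and $z\in\operatorname{dom}\varphi$, then $\partial\varphi(z')\subseteq\partial\varphi(z)$ for $z'$ near $z$. Indeed, no new affine piece or constraint becomes active nearby. The conjugate $r^*$ is also polyhedral [19, Theorem 19.2], and $(x_{t+1},\xi_t)\to(x^*,\xi^*)$. Hence, for large $t$,
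$$\xi_t\in\partial r(x^*),\qquad x_t\in\partial r^*(\xi_{t-1})\subseteq\partial r^*(\xi^*).$$
The second inclusion says that $\xi^*\in\partial r(x_t)$. Monotonicity of $\partial r$ now gives $(\xi-\xi^*)^\top e_t\le0$.

Let $H=H_t=H_{t+1}$. Multiplying (6) at time $t+1$ by $e_t$ gives $e_t^\top(H-J_{t+1})e_{t+1}\le e_t^\top He_{t+2}$. Together with (7), this yields
$$\|e_{t+1}\|_H^2\le\|e_t\|_H\|e_{t+2}\|_H+C\|e_t\|^2\|e_{t+1}\|.$$
Divide by $\|e_t\|_H\|e_{t+1}\|_H$. ∎

The last ratio of each cycle tends to zero. By Lemma 8, so do the other $n-1$. This completes the proof of Theorem 1. ∎

### B. Proof of Theorem 2

The key lemma is a stable form of the rank reduction (5). In it, $\theta_k$ measures how firmly the update direction lies in the range of $M_k$. When $\theta_k$ is small the rank reduction is weak, but the error of the iterate then drops.

**Lemma 9.** *Let $n\ge2$ and $p\ge1$. Let $M_k$ be $p\times p$ matrices, $u_k$ unit vectors and $P_k=I-u_ku_k^\top$. Let $\theta_k>0$, and let $\eta_k>0$ decrease to zero. Suppose that for all $k\ge1$:*

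1. $\|M_{k+1}-P_kM_kP_k\|\le C\eta_k$;
2. $\|\theta_ku_k-M_kw_k\|\le C\eta_{k-1}$ *for some $w_k$ with $\|w_k\|\le C$;*
3. $\eta_k\le C\eta_{k-1}\theta_k^{\,n-1}$.

*Then $\eta_k\le\exp(-c\,\tau_{n,p}^k)$ for some $c>0$ and all large $k$.*

*Proof.* Let $\pi_j(M)$ be the product of the $j$ largest singular values of $M$, with $\pi_0=1$. It equals the maximum of the volume $\|Mv_1\wedge\dots\wedge Mv_j\|$ over unit vectors $v_1,\dots,v_j$. Put $N_k=P_kM_kP_k$, so that $\pi_p(N_k)=0$.

For $i<p$ and unit vectors $v_1,\dots,v_i$, condition 2 gives
$$\begin{aligned}\theta_k\|P_kM_kv_1\wedge\dots\wedge P_kM_kv_i\|&=\|\theta_ku_k\wedge M_kv_1\wedge\dots\wedge M_kv_i\|\\&\le C\big(\pi_{i+1}(M_k)+\eta_{k-1}\pi_i(M_k)\big).\end{aligned}$$
Since $\pi_i(N_k)\le\pi_i(P_kM_k)$, it follows that
$$\theta_k\pi_i(N_k)\le C\big(\pi_{i+1}(M_k)+\eta_{k-1}\pi_i(M_k)\big).\tag{9}$$
By condition 1, corresponding singular values of $M_{k+1}$ and $N_k$ differ by at most $C\eta_k$. Expanding their product gives
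$$\pi_j(M_{k+1})\le C\max_{0\le i\le j}\pi_i(N_k)\,\eta_k^{\,j-i}.\tag{10}$$

For $k\ge p$ define
$$W_{k,j}=\prod_{l=1}^{p-j}\eta_{k-l},\qquad \Phi_k=\max_{0\le j\le p}\pi_j(M_k)W_{k,j}.$$
Because $\eta_k$ decreases, $\eta_k^{\,j-i}W_{k+1,j}\le W_{k+1,i}$ for $i\le j$. Hence (10) and $\pi_p(N_k)=0$ give
$$\Phi_{k+1}\le C\max_{0\le i<p}\pi_i(N_k)W_{k+1,i}.$$
For $i<p$ we have $W_{k+1,i}=\eta_kW_{k,i+1}$ and $\eta_{k-1}W_{k,i+1}\le W_{k,i}$. Combining these with (9) yields
$$\theta_k\Phi_{k+1}\le C\eta_k\Phi_k.$$
Multiply these inequalities over $p\le k\le K$ and use $\Phi_{K+1}\ge W_{K+1,0}=\eta_K\cdots\eta_{K-p+1}$. After absorbing the initial factors into $C$, we get
$$\prod_{k=p}^K\theta_k\le C^K\prod_{k=0}^{K-p}\eta_k.$$
By condition 3, there is therefore $C_1>0$ such that
$$\log\frac1{\eta_K}\ge(n-1)\sum_{k=0}^{K-p}\log\frac1{\eta_k}-C_1K\qquad(K\ge p).$$

Put $a_k=\log(1/\eta_k)-C_1$. Then $a_k\to\infty$ and $a_K\ge(n-1)\sum_{k=0}^{K-p}a_k-C_1p$. Choose $k_1$ so that $a_k\ge1$ for $k\ge k_1$ and $\sum_{k<k_1}a_k\ge C_1p+1$. For $K\ge k_1+p$ and $\tau=\tau_{n,p}$, we then have
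$$a_K\ge(n-1)\sum_{k=k_1}^{K-p}a_k+1,\qquad \tau^K=(n-1)\sum_{k=k_1}^{K-p}\tau^k+\tau^{k_1+p-1}.$$
The identity on the right follows by telescoping (2). Induction gives $a_K\ge\tau^{K-(k_1+p-1)}$ for all $K\ge k_1$. ∎

**Proof of Theorem 2:** By Lemma 8, for large $t$ the point $\xi^*$ maximizes $\xi\mapsto\xi^\top e_t$ over $\partial r(x^*)$. Since $\xi^*$ is a relative interior point, this function is constant on that set. Thus $e_t\in V$ and $\xi_t-\xi^*\in V^\perp$. If $p=0$, this contradicts $e_t\ne0$, so the run must stop.

Let $p\ge1$. Choose a matrix $Z$ whose columns form a basis of $V$ with $Z^\top AZ=I$. Express $e_t$ and $s_t$ in this basis, and replace $H_t,J_t,y_t$ by $Z^\top H_tZ$, $Z^\top J_tZ$, $Z^\top y_t$. The BFGS formula is preserved because $s_t\in V$. Keeping the same letters, we obtain from (6)
$$s_t=-H_t^{-1}J_te_t,\qquad J_t=I+O(\|e_t\|),\qquad y_t=s_t+O(\|e_t\|\|s_t\|).\tag{11}$$

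Let $t_k=t_0+nk$ be the recorded steps from a sufficiently late one onwards. By Theorem 1, we may assume that $\|e_t\|$ decreases for $t\ge t_0$. Define
$$M_k=I-H_{t_k}^{-1},\qquad u_k=\frac{s_{t_k}}{\|s_{t_k}\|},\qquad\eta_k=\|e_{t_k}\|,\qquad\theta_k=\frac{\|s_{t_k}\|}{\|e_{t_k-1}\|}+\eta_{k-1}.$$
Condition 1 of Lemma 9 follows from (3), (11) and the boundedness of $H_t^{-1}$.

For condition 2, put $t=t_k$. Since $n\ge2$, steps $t-1$ and $t$ use the same matrix $H$. By (11), $e_t=M_ke_{t-1}+O(\|e_{t-1}\|^2)$. As $M_k$ commutes with $H^{-1}$,
$$s_t=-M_kH^{-1}e_{t-1}+O(\|e_{t-1}\|^2).$$
Divide by $\|e_{t-1}\|$, which is at most $\eta_{k-1}$, and take $w_k=-H^{-1}e_{t-1}/\|e_{t-1}\|$.

For condition 3, (11) gives $\|e_{t_k}\|\le C\|s_{t_k}\|$, so $q_{t_k-1}\le C\theta_k$. Lemma 8 then gives $q_j\le q_{t_k-1}+C\eta_{k-1}\le C\theta_k$ for each of the $n-1$ indices $t_{k-1}<j<t_k$. Hence
$$\eta_k\le C\theta_k^{\,n-1}\|e_{t_{k-1}+1}\|\le C\theta_k^{\,n-1}\eta_{k-1}.$$
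Lemma 9 proves the bound at the times $t_k$. Monotonicity of $\|e_t\|$ and equivalence of norms give it for all large $t$, with a smaller $c$. ∎

### C. Proof of Theorem 3

Use coordinates in which $A=I$, which changes norms only by constant factors. Put
$$M_k=I-H_k^{-1},\qquad u_k=\frac{h_k}{\|h_k\|},\qquad\eta_k=\|g_k\|,\qquad\theta_k=\frac{\|h_k\|}{\eta_{k-1}}.$$
By (8), $\|s_k\|\le C\|e_k\|\le C\eta_{k-1}$ for large $k$. Appendix A showed that $\eta_k=o(\|s_k\|)$. After discarding finitely many steps, $\eta_k$ therefore decreases to zero.

Both $x_{k+1}$ and $x_{k+1}+\tilde s_k$ lie within $C\eta_k$ of $x^*$. Hence $\tilde y_k=\tilde s_k+O(\eta_k\|\tilde s_k\|)$, and (3) gives condition 1 of Lemma 9. Next,
$$h_k=s_k-H_k^{-1}y_k=M_ks_k+O(\eta_{k-1}^2),$$
which gives condition 2 with $w_k=s_k/\eta_{k-1}$. Finally, $\eta_k\le C\|h_k\|=C\eta_{k-1}\theta_k$ is condition 3 with $n=2$. Apply Lemma 9 with $p=d$, and then (8). ∎

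### D. Proof of Proposition 5

When $r=0$, the unit step is accepted whenever $\nabla^2f\preceq\frac32H_t$ everywhere.

By (4), we have $I-H_t^{-1}=\sigma_tv_tv_t^\top$ with $\|v_t\|=1$ and $0\le\sigma_t\le\sigma_0=1/10$. In particular, all steps are unit steps. Let $\phi_t$ be the angle between the lines spanned by $x_t$ and $v_t$, so that $\tan\phi_0=1$.

The angle between the lines of $s_t$ and $v_t$ has tangent $\tan\phi_t/(1-\sigma_t)$. Also $x_{t+1}\parallel v_t$ and $v_{t+1}\perp s_t$. Thus (4) becomes
$$\tan\phi_{t+1}=\frac{1-\sigma_t}{\tan\phi_t},\qquad\sigma_{t+1}=\sigma_t\cos^2\phi_{t+1},\qquad\|x_{t+1}\|=\sigma_t\cos\phi_t\,\|x_t\|.$$

Suppose that $\tan\phi_j\in[\frac12,2]$ for $j\le t$. Then $\cos^2\phi_j\in[\frac15,\frac45]$, so $\sum_{j\le t}\sigma_j\le\frac12$ and $\prod_{j\le t}(1-\sigma_j)\ge\frac12$. The first recurrence gives $|\log\tan\phi_{t+1}|\le\log2$, which closes the induction. Consequently $\sigma_t\ge5^{-t}/10$ and $\|x_{t+1}\|\ge5^{-t-2}\|x_t\|$. Multiplying these bounds proves the claim. ∎

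### E. Proof of Proposition 6

**One phase.** Given a symmetric matrix $S_1=S$, a vector $v_1=v$ and $\delta\ge0$, define for $j\ge1$
$$v_{j+1}=S_jv_j,\qquad S_{j+1}=\begin{cases}P_jS_jP_j&\text{if }n\mid j+1,\\S_j&\text{otherwise,}\end{cases}\tag{12}$$
where $P_j$ projects orthogonally onto $((I-\delta S_j)v_j)^\perp$. This is (4) with $M=\delta S_j$ and $e_j=\delta^{j+1}v_j$.

We claim that some invertible $S$ and some $v$ give $v_1,\dots,v_{nd}\ne0$ when $\delta=0$. For $d=1$, take $S=v=1$. Given such a pair $(S',v')$ in dimension $d-1$, put $b=(S')^{-1}v'$ and
$$S=\begin{pmatrix}a&b^\top\\b&S'\end{pmatrix},\qquad v=S^{2-n}\begin{pmatrix}1\\0\end{pmatrix},$$
with $a$ chosen to make $S$ invertible. Then $v_{n-1}=(1,0)$, $v_n=(a,b)$, $v_{n+1}=(0,v')$ and $S_{n+1}=0\oplus S'$. From there the recursion follows that of $(S',v')$, which proves the claim.

Fix this pair. By continuity, there is $c_1\in(0,1]$ such that, for all small $\delta$,
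$$c_1\le\|v_j\|\le1/c_1\qquad(1\le j\le nd).\tag{13}$$
The first update in (12) creates a nonzero kernel. By (5), each of the next $d-1$ updates enlarges it. Hence $S_{nd}=0$ and $v_{nd+1}=0$.

**Gluing the phases.** Take $\delta_0>0$ small, $L_0=I$ and $z_0=0$. Define
$$\delta_{i+1}=\frac{c_1}4\delta_i^{nd+1},\qquad L_{i+1}=(I-\delta_iS)^{1/2}L_i,\qquad z_{i+1}=z_i-\delta_i^2L_{i+1}^{-1}v.$$
Then $L_i=I+O(\delta_0)$ uniformly in $i$, and $\mathbb B_{\delta_{i+1}}(z_{i+1})$ lies in the interior of $\mathbb B_{\delta_i/2}(z_i)$. Let $\chi$ be a smooth function equal to one on $\mathbb B_{1/2}(0)$ and zero outside $\mathbb B_1(0)$. Put $Q_i(x)=\frac12\|L_i(x-z_i)\|^2$ and
$$f(x)=Q_0(x)+\sum_{i\ge0}\chi\Big(\frac{x-z_i}{\delta_i}\Big)\big(Q_{i+1}(x)-Q_i(x)\big).$$

On $\mathbb B_{\delta_i}(z_i)$, the value, gradient and Hessian of $Q_{i+1}-Q_i$ are $O(\delta_i^3)$, $O(\delta_i^2)$ and $O(\delta_i)$. So the $i$th summand has Hessian $O(\delta_i)$ and third derivatives $O(1)$. Its third derivatives vanish outside the shell $\delta_i/2\le\|x-z_i\|\le\delta_i$, and these shells are disjoint. The series therefore converges in $C^2$, the Hessian of $f$ is Lipschitz, and $\nabla^2f=I+O(\delta_0)$. Thus Assumption 1 holds. Moreover,
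$$f=Q_{i+1}\quad\text{on}\quad D_i=\mathbb B_{\delta_i/2}(z_i)\setminus\mathbb B_{\delta_{i+1}}(z_{i+1}).$$

**The iterates.** Start with $\|x_0\|=1$ and $H_0=I$, and put $T_i=ndi$. We show by induction that $x_{T_i+1}=z_i$ and $H_{T_i+1}=L_i^\top L_i$. This holds for $i=0$.

Suppose that it holds for $i$. In the coordinates $L_{i+1}(x-z_{i+1})$, the iterate is $\delta_i^2v$ and $I-H^{-1}=\delta_iS$. The method is affine invariant, so on $Q_{i+1}$ it follows (12) with $\delta=\delta_i$.

By (13), the points with $1\le j\le nd$ have distance between $2\delta_{i+1}$ and $O(\delta_i^2)$ from $z_{i+1}$. They lie in the interior of $D_i$, where the gradients of $f$ and $Q_{i+1}$ agree. All matrices are $I+O(\delta_0)$, so the line search on $f$ accepts every unit step.

Since $S_{nd}=0$, step $T_{i+1}$ uses the matrix $L_{i+1}^\top L_{i+1}$ and lands at $z_{i+1}$. That step is not recorded, because $n\ge2$. This closes the induction.

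The limit $x^*$ lies in all the nested balls. Hence $\delta_{i+1}\le\|e_t\|\le\delta_i$ for $T_i<t\le T_{i+1}$. Since $\log(1/\delta_i)=\Theta((nd+1)^i)$, the order is $\sqrt[nd]{nd+1}$. ∎

### F. Proof of Theorem 4

Proposition 5, padded with zero coordinates, gives $\omega(1,d)=1$ for $d\ge2$. For $n\ge2$, Theorem 2 and Proposition 6 give the first chain of inequalities.

Put $\tau=\tau_{n,d}$ and $X=\tau^d$, so that $X\le\omega(n,d)^{nd}\le nd+1$. By (2) and $\log\tau\ge1-1/\tau$,
$$X\log(nd+1)\ge X\log X\ge d\,\tau^d(1-1/\tau)=(n-1)d\ge nd/2.$$
This proves the remaining inequality, and the asymptotic formula follows. ∎
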